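\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A nearly optimal test of independence from ranks of distances, in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much power is lost when a test of independence sees only the order in which each sample point ranks the others by distance. From $N$ observations, kernel tests that use the distances detect a Hilbert--Schmidt criterion of order $1/N$. We construct a permutation test that uses only the ranks, runs in polynomial time, and detects order $(\log N)^5/N$, simultaneously for all bounded kernels that decrease with distance. The guarantee holds for every distribution and every metric, with constants free of the dimension. The test of Heller, Heller and Gorfine, which uses the same ranks, can miss any order below $N^{-1/2}$. We also show that no test based on these ranks can improve on order $(\log N)^{1/2}/N$. The price of ranking therefore lies between two powers of $\log N$.
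\end{abstract}

\section{Introduction}
Many studies ask whether two high dimensional measurements on the same subjects are related, for example genotypes and brain images. The popular omnibus tests reduce each measurement to its pairwise distances. The numerical value of a distance often deserves less trust than the order it induces, and for human judgements of similarity the order is all that is recorded. It is then natural to ask how much power is lost by ranking.

Let $X$ and $Y$ take values in separable metric spaces with distances $d_X$ and $d_Y$, for instance $\Re^p$ and $\Re^q$ with any two norms. From $N\geq4$ independent observations $(x_i,y_i)$ we test
$$H_0: F_{XY}=F_XF_Y$$
against its negation. By the \emph{ranks of distances} we mean the outcomes of all the comparisons
$$d_X(x_i,x_j)\leq d_X(x_i,x_k),\qquad d_Y(y_i,y_j)\leq d_Y(y_i,y_k).$$
These are the data used by Heller, Heller and Gorfine (2013). Two distances are compared only if they share an endpoint, so the ranks do not reveal which balls around different points have the same radius.

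For symmetric functions $k_X,k_Y$ and independent copies $(X,Y)$, $(X',Y')$, $(X'',Y'')$, let
\begin{align*}
V(k_X,k_Y)={}&E\{k_X(X,X')k_Y(Y,Y')\}+E\{k_X(X,X')\}E\{k_Y(Y,Y')\}\\
&-2E\{k_X(X,X')k_Y(Y,Y'')\}.
\end{align*}
Then $V(d_X,d_Y)$ is the squared distance covariance, dCov (Sz\'ekely et al., 2007; Lyons, 2013). For positive definite kernels $V$ is the Hilbert--Schmidt independence criterion (Gretton et al., 2005). If these kernels are bounded, the corresponding permutation test detects $V\geq C/N$ in any dimension (see Kim and Schrab, 2023), and the order $1/N$ cannot be improved even for $2\times2$ tables. This is our benchmark.

We show that the ranks of distances attain the benchmark up to a power of $\log N$. A single test does so for all bandwidths, all decreasing kernels and all metrics that share the given ranks, with no assumption on densities, moments or dimension. We also show that some power of $\log N$ must be paid, and that the original rank statistic loses a power of $N$.

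Heller et al.\ (2013) proved the consistency of their test under continuity conditions, and found by simulation that it often beats dCov. Its descendants include the tests of Heller and Heller (2016), ball covariance (Pan et al., 2020), and the distance profile tests of Chen and Dubey (2024) and Zhou and M\"uller (2025). The last two papers give separation rates, for tests built on averages of squared discrepancies in $2\times2$ tables. We know of no earlier rank test with a guarantee in terms of $V$ that is close to the benchmark. Shen et al.\ (2020) use the ranks together with the distances, and the efficiency bounds of Deb et al.\ (2021) concern ranks computed from coordinates. Ordinal embedding recovers distances from their ranks when the sample fills a domain of fixed dimension (Arias-Castro, 2017), but this is of no help when the dimension exceeds $N$.

\section{The new test of independence}\label{sec-test}
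Let $n=2^m$ be the largest power of two with $2n\leq N$. Denote the first $n$ observations by $(x_i,y_i)$ and the next $n$ by $(x_j',y_j')$, and discard the rest. Ties between distances are broken by independent uniform variables attached to the $4n$ points. For two centres $x_i$ and $y_{i'}$ and for $r,s\in\{0,\ldots,n\}$, classify the second group of observations as in Table~\ref{tab-cont}, and put
$$D(i,i';r,s)=\frac{A_{11}A_{22}-A_{12}A_{21}}{n^2}=\frac{A_{11}}{n}-\frac{rs}{n^2}.$$

\begin{table}[ht]
\caption{Classification of $(x'_j,y'_j)$, $j=1,\ldots,n$, from the centres $x_i$ and $y_{i'}$.}\label{tab-cont}
\begin{center}
\begin{tabular}{c|c|c|c}
& among the $s$ nearest to $y_{i'}$ & otherwise & \\ \hline
among the $r$ nearest to $x_i$ & $A_{11}$ & $A_{12}$ & $r$\\ \hline
otherwise & $A_{21}$ & $A_{22}$ & $n-r$\\ \hline
& $s$ & $n-s$ & $n$
\end{tabular}
\end{center}
\end{table}

Suppose first that an oracle knows the distances and two informative radii $R_x$ and $R_y$. It finds the number $r_i$ of points $x'_j$ within $R_x$ of $x_i$, and likewise $s_{i'}$, and computes
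\begin{equation}\label{eq-oracle}
\frac1n\sum_iD(i,i;r_i,s_i)-\frac1{n^2}\sum_{i,i'}D(i,i';r_i,s_{i'}).
\end{equation}
This estimates $V$ for two indicator kernels, and under $H_0$ it is of order $1/n$. The ranks do not reveal $r_i$ and $s_{i'}$. If we let every table choose its own $r$ and $s$, chance alone produces values of order $n^{-1/2}$. The remedy is the symmetry of a distance: $x_j'$ is within $R_x$ of $x_i$ exactly when $x_i$ is within $R_x$ of $x'_j$. So the choices made at the centres must also respect the order in which each $x_j'$ ranks the centres. We shall maximize subject to this constraint.

Call the rows and columns of the grid $\{1,\ldots,n\}^2$ its $2n$ \emph{lines}. The $X$-order of a line lists its entries $(i,j)$ by increasing $d_X(x_i,x'_j)$, and the $Y$-order is defined similarly. These orders are determined by the ranks of distances and the tie-breaking variables. For an array $W(e,f)$ indexed by pairs of entries, let
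$$\Phi(W)=\frac1{n^2}\sum_{i,i',j,j'}\Big\{I(i=i')-\frac1n\Big\}\Big\{I(j=j')-\frac1n\Big\}W\{(i,j),(i',j')\},$$
where $I(\cdot)$ denotes an indicator. For $n\times n$ matrices write $(K\otimes L)(e,f)=K(e)L(f)$. If $K(i,j)=k_X(x_i,x'_j)$ and $L(i,j)=k_Y(y_i,y'_j)$, then $\Phi(K\otimes L)$ is, up to normalization, the split-sample estimate of $V(k_X,k_Y)$ of Shekhar et al.\ (2023). For indicator kernels it equals (\ref{eq-oracle}).

We say that $W$ is \emph{admissible} if for every pair of lines $\ell,\ell'$ there is a probability distribution $\pi_{\ell\ell'}$ on $\{0,\ldots,n\}^2$ such that
\begin{equation}\label{eq-adm}
W(e,f)=\sum_{r'\geq r,\ s'\geq s}\pi_{\ell\ell'}(r',s')
\end{equation}
whenever $e$ is the $r$th entry in the $X$-order of $\ell$ and $f$ is the $s$th entry in the $Y$-order of $\ell'$. In words, each pair of centres chooses its table at random, and the choices agree wherever they refer to the same pairs of points. If $K$ and $L$ have entries in $[0,1]$ and are nonincreasing along all the $X$-orders and all the $Y$-orders respectively, then $K\otimes L$ is admissible, with product distributions $\pi_{\ell\ell'}$.

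Our test statistic is
$$T=\max(T_0^2,T_1),\qquad T_0=\max_{i,i',r,s}|D(i,i';r,s)|,\qquad T_1=\max_{W\text{ admissible}}|\Phi(W)|.$$
We calibrate it by permuting $y_1,\ldots,y_n$ and, independently, $y'_1,\ldots,y'_n$, each point carrying its tie-breaking variable. One may use all pairs of permutations. Alternatively, one may draw $B\geq1/\alpha$ pairs at random and take as $p$-value $(1+b)/(1+B)$, where $b$ counts the replicates that are at least $T$. By exchangeability, rejecting when the $p$-value is at most $\alpha$ gives a test of level $\alpha$.

The first theorem says that, whatever the ranks are, the maximization costs only logarithmic factors.

\begin{theorem}\label{thm-null}
There is an absolute constant $C_0\geq1$ such that, for any data and any $\delta\in(0,1)$, the fraction of pairs of permutations for which
$$T>C_0\,\frac{m^3\{\log(2n/\delta)\}^2}{n}$$
is at most $\delta$.
\end{theorem}

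A grid with separately ordered rows and columns is essentially the tangled grid of Palmer and P\'alv\"olgyi (2021), who counted its down-sets in order to count stable matchings. When all rows share one order and all columns share another, the matrices $K$ above are the bi-isotonic matrices, studied by Chatterjee et al.\ (2018) and, through total variation, by H\"utter and Rigollet (2016). We use the fact that every tangled grid satisfies the isoperimetric inequality of the plane, and we apply the tree decompositions of R\"acke (2008) in place of Fourier analysis on the ordinary grid.

Call a symmetric measurable function $k_X$ \emph{monotone} if $k_X(x,x')\geq k_X(x,x'')$ whenever $d_X(x,x')\leq d_X(x,x'')$, and similarly for $k_Y$. This covers every nonincreasing function of $d_X$, or of any other metric with the same comparisons. Positive definiteness is not required. Let
$$V^*=\sup\{|V(k_X,k_Y)|:\ k_X,k_Y\text{ monotone, with values in }[0,1]\}.$$
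To measure the dependence that is visible in single tables, let
\begin{gather*}
\Delta(x,y)=\sup_{R_x,R_y\geq0}\big|\mathrm{cov}[I\{d_X(x,X)\leq R_x\},I\{d_Y(y,Y)\leq R_y\}]\big|,\\
D^*=E\{\Delta(X,Y)^2\}+E\{\Delta(X,Y')^2\}.
\end{gather*}

\begin{theorem}\label{thm-power}
For $\alpha,\beta\in(0,1)$ there is a constant $C(\alpha,\beta)$ with the following property. For all separable metric spaces, all joint distributions and all $N\geq4$, the level $\alpha$ test based on $T$ has power at least $1-\beta$ whenever
$$\max(V^*,D^*)\geq C(\alpha,\beta)\frac{(\log N)^5}{N}.$$
\end{theorem}

All proofs are in the Appendix. The squared unweighted ball covariance and the profile association of Zhou and M\"uller (2025) are at most $D^*$, so the guarantee applies to these coefficients too. For Euclidean distances the test is consistent against every dependent alternative, since Gaussian kernels give $V^*>0$.

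\subsection{Computational complexity}
The conditions (\ref{eq-adm}) are linear in $W$ and the $\pi_{\ell\ell'}$. Hence $T_1$ is obtained from two linear programs with $O(N^4)$ variables and constraints, and $T_0$ takes $O(N^4)$ operations. The tree decompositions appear only in the proof and are never computed.

The computation is much faster when $Y$ is the label of one of a fixed number of groups. Fix $k_Y(y,y')=I(y=y')$, maximize only over the products $K\otimes L$ with this $L$, and use in $T_0$ only the tables that separate one group from the rest. The resulting statistic is at most $T$, so Theorem~\ref{thm-null} applies. The proof of Theorem~\ref{thm-power} is unchanged, with $k_Y$ fixed in the definition of $V^*$.

In this case the objective is linear in $K$, so by passing to level sets we may take $K$ to have entries $0$ and $1$. This is a maximum weight closure problem with $n^2$ nodes and fewer than $2n^2$ arcs, which reduces to a minimum cut (Picard, 1976). Given the ranks, the randomized algorithm of Chen et al.\ (2022) solves it in time $N^{2+o(1)}$.

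\section{Power comparisons}\label{sec-comp}
We first compare with dCov, whose kernels are unbounded. What matters is the spread of the distances about a typical value, which in high dimensions is far smaller than the distances themselves.

\begin{corollary}\label{cor-dcov}
Let $k_X,k_Y$ be monotone functions or negatives of monotone functions, for example $d_X,d_Y$. Suppose that for some constants $c_X$ and $s_X>0$,
$$Pr\{|k_X(X,X')-c_X|>s_Xu\}\leq2e^{-u}\quad\text{for all }u>0,$$
and similarly for $k_Y$. For a suitable constant $C'(\alpha,\beta)$, the test has power at least $1-\beta$ whenever
$$\frac{|V(k_X,k_Y)|}{s_Xs_Y}\geq C'(\alpha,\beta)\frac{(\log N)^7}{N}.$$
\end{corollary}

For example, let $X$ and $Y$ have normal marginal distributions, with nonzero covariance matrices $\Sigma_X,\Sigma_Y$ and cross-covariance $\Sigma_{XY}$. For squared Euclidean distances $V=4\|\Sigma_{XY}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The standard tail bound for weighted sums of chi-square variables (Laurent and Massart, 2000) gives $s_X=9\|\Sigma_X\|_F$. So the test succeeds as soon as
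\begin{equation}\label{eq-rv}
\frac{N\|\Sigma_{XY}\|_F^2}{\|\Sigma_X\|_F\|\Sigma_Y\|_F}
\end{equation}
exceeds a constant times $(\log N)^7$, however large $p$ and $q$ are. The same ratio (\ref{eq-rv}) governs the power of dCov and of kernel tests in high dimensional normal models (Han and Shen, 2021). For identity covariance matrices it also appears in the minimax lower bound of Ramdas et al.\ (2016) for tests that see the full data.

Next we compare with the test of Heller et al.\ (2013). Its statistic is $\sum_{i\neq j}S(i,j)$, where $S(i,j)$ is Pearson's statistic for the table that classifies the points $k\neq i,j$ by $d_X(x_i,x_k)\leq d_X(x_i,x_j)$ and by $d_Y(y_i,y_k)\leq d_Y(y_i,y_j)$. A table with an empty margin contributes zero, and all $N$ values of $Y$ are permuted.

Here and in Section~\ref{sec-example}, a \emph{two-group distribution} has $X$ in a finite metric space of diameter at most $2$, $Y\in\{-1,1\}$, and $d_Y(y,y')=I(y\neq y')$. The kernels $1-d_X/2$ and $1-d_Y$ show that $V^*\geq V(d_X,d_Y)/2$ for such a distribution.

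\begin{proposition}\label{prop-hhg}
For any positive sequence $\epsilon_N=o(N^{-1/2})$ there are, for all large $N$, two-group distributions with $V(d_X,d_Y)\geq\epsilon_N$ on which the level $\alpha$ test of Heller et al.\ (2013) has power at most $\alpha+o(1)$.
\end{proposition}

Thus at $V^*=\epsilon$ the original statistic may need a sample of order $\epsilon^{-2}$, whereas $T$ needs order $\epsilon^{-1}\{\log(1/\epsilon)\}^5$.

\section{An example}\label{sec-example}
We now show that the logarithms in Theorem~\ref{thm-power} cannot all be removed. A \emph{rank test of level} $\alpha$ is a possibly randomized function of the ranks of distances that rejects with probability at most $\alpha$ whenever $X$ and $Y$ are independent. By the split-sample dCov test we mean the level $\alpha$ permutation test that rejects for large $\Phi(K\otimes L)$, where $K$ and $L$ are the matrices of distances.

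\begin{theorem}\label{thm-lower}
For $\alpha,\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $N$. For every rank test of level $\alpha$ there is a two-group distribution with
$$V(d_X,d_Y)\geq c\,\frac{(\log N)^{1/2}}{N}$$
on which the rank test has power at most $\alpha+\epsilon$, while the split-sample dCov test has power at least $1-\epsilon$.
\end{theorem}

The example spreads a weak signal over many scales, along a random tree that the distances reveal and the ranks conceal. A related problem, the detection of a hidden path, was studied by Arias-Castro et al.\ (2008).

Let $J=\lfloor(\log_3N)/6\rfloor$ and $\Omega=\{0,1,2\}^J$. A \emph{block} of level $j$ is a subset of $\Omega^2$ obtained by fixing the first $j$ digits of $u$ and of $v$. A block of level $j-1$ has nine children of level $j$, three in each \emph{class} $z=(v_j-u_j)\bmod3$. Give each block $Q$ of level less than $J$ an independent uniform threshold $t_Q\in\{0,1,2\}$. The block $\Omega^2$ is \emph{live}, and so are the three children of class $t_Q$ of any live block $Q$.

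Let $\gamma_j=\kappa j^{-1/2}$ for a small constant $\kappa\in(0,1)$. Let $\chi$ take the values $0,1,-1$ on the residues $0,1,2$ modulo $3$. If $Q$ is live of level $j-1$, then on its children of class $z\neq t_Q$ set
$$\phi=I(z<t_Q),\qquad h=3^{j-1}\gamma_j\,\chi(t_Q-z)/N.$$
On the live blocks of level $J$ set $\phi=h=0$. This defines $\phi$ and $h$ on $\Omega^2$, and $|h|\leq N^{-5/6}$. Let $\rho(u,v)=\sum_j3^{-j}\{(v_j-u_j)\bmod3\}$, which lies in $[0,1)$.

Now form a population of $M$ individuals. Each receives, independently and uniformly, a side in $\{1,2\}$, a type in $\Omega$ and a sign in $\{-1,1\}$. Consider an individual on side 1 with type $u$ and sign $s$, and an individual on side 2 with type $v$ and sign $s'$. Independently of other pairs, \emph{mark} this pair with probability $\{1+ss'h(u,v)\}/2$. A marked pair is at distance
$$3/2-\phi(u,v)/2+N^{-2}\rho(u,v),$$
and all other pairs of distinct individuals are at distance $2$. Nonzero distances lie in $[1,2]$, so this is a metric. Let $X$ be a uniformly chosen individual and $Y$ its sign. We show in the Appendix that for large $M$ some realization of this population has the properties stated in Theorem~\ref{thm-lower}.

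\section{Final remarks}
The exact price of ranking remains open: we have placed the exponent of $\log N$ between $1/2$ and $5$. We have not studied the test numerically, and for general $Y$ a faster algorithm would be needed in practice.

Every finite metric space embeds isometrically in some $\Re^p$ with the maximum norm, so our examples belong to the setting of Heller et al.\ (2013). Adding a large constant to the nonzero squared distances makes them Euclidean, and changes neither the ranks nor $V^*$. The kernels in the examples need not be positive definite. We do not know whether a logarithmic loss persists when only positive definite kernels are allowed to compete.

Our guarantees scale $V$ by the range or the spread of the kernels. This scale cannot in general be replaced by the distance variances. Give individuals $a=1,\ldots,M$ random signs $s_a$, let $Y$ be the sign of $X$, and put $d_X(a,b)=2+(a+b)/M+\eta I(s_a\neq s_b)$ for $a\neq b$, where $M^{-1/2}\ll\eta\ll N^{-2}$. Double centring removes the additive part, so the distance correlation is close to one. Yet with high probability the ranks of $d_X$ in the sample are the same as for $\eta=0$, and then they carry no information on the signs.

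\appendix
\section*{Appendix}
The letter $C$ denotes absolute constants that may change from line to line. For vectors and matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the entrywise norms. For a set $S$ of vertices of a graph, $|\partial S|$ is the number of edges leaving $S$. We use two published results.

\medskip\noindent\emph{Tree decomposition} (R\"acke, 2008; see Andersen and Feige, 2009, Sections 3.1 and 4.5). Let $\Gamma$ be a connected graph with $\nu\geq2$ vertices. There is a random tree on the same vertices, not necessarily a subgraph of $\Gamma$, together with a simple path $P_w$ in $\Gamma$ joining the ends of each tree edge $w$, such that for every edge $g$ of $\Gamma$,
\begin{equation}\label{eq-racke}
E\sum_{w:\,g\in P_w}|\partial S_w|\leq C\log\nu.
\end{equation}
Here $S_w$ is either component of the tree with $w$ deleted, and $\partial$ refers to $\Gamma$.

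\medskip\noindent\emph{Bernstein's inequality for permutations} (Bercu et al., 2015, Theorem 4.3). For a real $n\times n$ matrix $c$, a uniform permutation $\tau$ and $t>0$, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq-bern}
\Big|\sum_jc_{j\tau(j)}-\frac1n\sum_{j,j'}c_{jj'}\Big|\leq C\big\{(t/n)^{1/2}\|c\|_2+t\|c\|_\infty\big\}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm-null}}
Given an order on each line, let $\Gamma$ be the graph on the $n^2$ entries that joins consecutive entries of every line. It is connected, and each of its $2n(n-1)$ edges lies in exactly one line. For a matrix $K$ and an edge $g$, let $\nabla_gK$ be the value of $K$ at the earlier end of $g$ minus its value at the later end.

\begin{lemma}\label{lem-atoms}
There are matrices $a_g$, one for each edge of $\Gamma$, such that $K-\sum_g(\nabla_gK)a_g$ is a constant matrix for every $K$, and
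$$\|a_g\|_2\leq Cm,\qquad\max_i\sum_j|a_g(i,j)|\leq Cm.$$
\end{lemma}

\noindent Proof: Split the entries into two nonempty sets, with $b$ edges between them. We claim that one of the sets is contained in the intersection of at most $b$ rows with at most $b$ columns. This is trivial if $b\geq n$, so let $b<n$. A line that meets both sets contains one of the $b$ edges. Hence at most $b$ lines are split, and there is an unsplit row and an unsplit column. Every unsplit row meets every unsplit column, so all unsplit lines lie in the same set. The other set lies in the intersection of the split rows with the split columns, as claimed.

Apply the tree decomposition to $\Gamma$, and choose each $S_w$ to be the side given by the claim. Its indicator $1_{S_w}$ then has $\|\cdot\|_2$ norm at most $|\partial S_w|$ and row sums at most $|\partial S_w|$. Let $w^+$ be the end of $w$ in $S_w$ and $w^-$ the other end. The matrix
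$$K-\sum_w\{K(w^+)-K(w^-)\}1_{S_w}$$
takes equal values at the two ends of each tree edge, so it is constant. Moreover $K(w^+)-K(w^-)=\sum_{g\in P_w}\epsilon_{wg}\nabla_gK$, with signs $\epsilon_{wg}$ that do not depend on $K$. Put $a_g=E\sum_{w:\,g\in P_w}\epsilon_{wg}1_{S_w}$. The identity follows by averaging over the tree. The two bounds follow from the triangle inequality and (\ref{eq-racke}). \hfill$\Box$

\medskip
Fix the data. Let $a_g$ and $b_{g'}$ be the matrices of Lemma~\ref{lem-atoms} for the $X$-orders and the $Y$-orders. Let $\sigma$ and $\tau$ be independent uniform permutations of the first and second groups, and let $t=\log(2n/\delta)>1$. For $u,v\in\Re^n$ put
$$\Lambda(u,v)=\sum_ju(j)v\{\tau(j)\}-\frac1n\sum_ju(j)\sum_jv(j).$$
Permuting the data only relabels the admissible arrays. So the permuted value of $T_1$ is the maximum of $|\Psi(W)|$ over the original admissible arrays, where $\Psi$ is the linear functional defined by
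\begin{equation}\label{eq-psi}
\Psi(K\otimes L)=\frac1{n^2}\Big(\sum_ic_{i\sigma(i)}-\frac1n\sum_{i,i'}c_{ii'}\Big),\qquad c_{ii'}=\Lambda\{K(i,\cdot),L(i',\cdot)\}.
\end{equation}

We first smooth $\Lambda$, so that it never involves a cell whose expected count is below one. Fix two rows $i,i'$. For $0\leq k\leq m$, divide the $X$-order of row $i$ into $2^k$ consecutive intervals of equal length. Let $P_k$ be the operator on $\Re^n$ that averages within these intervals. Define $Q_k$ in the same way from the $Y$-order of row $i'$. Write
$$u_k=(P_k-P_{k-1})u,\qquad v_k=Q_{m-k}v,\qquad\Lambda^\circ_{ii'}(u,v)=\sum_{k=1}^m\Lambda(u_k,v_k).$$
The $u_k$ are orthogonal, each has entries summing to zero, and $\sum_ku_k$ differs from $u$ by a constant vector. The vectors $u_k$ and $v_k$ are constant on intervals of lengths $2^{m-k}$ and $2^k$, and these lengths have product $n$. Let $\Psi^\circ$ be defined by (\ref{eq-psi}) with $\Lambda^\circ_{ii'}$ in place of $\Lambda$.

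With probability at least $1-\delta$, the following four bounds hold for all values of their indices.
\begin{enumerate}
\item[(a)] Every permuted table has $|D(i,i';r,s)|\leq Ctn^{-1/2}$.
\item[(b)] If $F$ is an interval of $P_k$ and $F'$ is an interval of $Q_{m-k}$, then at most $Ct$ indices $j\in F$ have $\tau(j)\in F'$.
\item[(c)] If $u=a_g(i,\cdot)$ and $v=b_{g'}(i',\cdot)$, then $|\Lambda(u_k,v_k)|\leq Ctn^{-1/2}\|u_k\|_2\|v\|_2$.
\item[(d)] The matrix $c_{ii'}=\Lambda^\circ_{ii'}\{a_g(i,\cdot),b_{g'}(i',\cdot)\}$ satisfies (\ref{eq-bern}) with $\sigma$ in place of $\tau$.
\end{enumerate}
Indeed, there are at most $16n^7$ statements, and each follows from (\ref{eq-bern}) with $7t$ in place of $t$. In (a) the matrix has entries $0$ and $1$. In (b) it has exactly $n$ ones, so the expected count is one. In (c) it is the outer product of $u_k$ and $v_k$, and
$$\|u_k\|_\infty\|v_k\|_\infty\leq2^{-(m-k)/2}\|u_k\|_2\,2^{-k/2}\|v_k\|_2\leq n^{-1/2}\|u_k\|_2\|v\|_2.$$
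In (d) we condition on $\tau$. From now on assume (a)--(d). By (a), $T_0^2\leq Ct^2/n$.

Next we bound the effect of smoothing. Let $u$ and $v$ be the indicators of initial segments of the two orders. Then
$$\Lambda(u,v)-\Lambda^\circ_{ii'}(u,v)=\sum_{k=1}^m\sum_ju_k(j)\,(v-v_k)\{\tau(j)\}.$$
Both factors are bounded by one in absolute value. The first is supported on two intervals of $P_k$, and the second on one interval of $Q_{m-k}$. By (b) the difference is at most $Cmt$ in absolute value. By (\ref{eq-adm}), the restriction of an admissible $W$ to a pair of rows is a convex combination of such products $u\otimes v$. Therefore
\begin{equation}\label{eq-rem}
|\Psi(W)-\Psi^\circ(W)|\leq Cmt/n.
\end{equation}

It remains to bound $\Psi^\circ(W)$. The value $\Psi^\circ(K\otimes L)$ is zero if $K$ or $L$ is constant. Hence Lemma~\ref{lem-atoms} gives
$$\Psi^\circ(W)=\sum_{g,g'}\{(\nabla_g\otimes\nabla_{g'})W\}\,\Psi^\circ(a_g\otimes b_{g'}),$$
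first for products and then by linearity for all $W$. Let $W$ be admissible, let $g$ join positions $r$ and $r+1$ of a line $\ell$, and let $g'$ join positions $s$ and $s+1$ of a line $\ell'$. Then $(\nabla_g\otimes\nabla_{g'})W=\pi_{\ell\ell'}(r,s)$. The coefficients are thus nonnegative, with sum at most $(2n)^2$, and
\begin{equation}\label{eq-max}
|\Psi^\circ(W)|\leq4n^2\max_{g,g'}|\Psi^\circ(a_g\otimes b_{g'})|.
\end{equation}

Fix $g,g'$, and let $u,v,c$ be as in (c) and (d). By (c), the Cauchy--Schwarz inequality and the orthogonality of the $u_k$, we have $|c_{ii'}|\leq Ct(m/n)^{1/2}\|u\|_2\|v\|_2$. Summing the squares over $i,i'$ and using the first bound of Lemma~\ref{lem-atoms} gives
$$\|c\|_2\leq Ctm^{5/2}n^{-1/2}.$$
Summing over the pairs of intervals in (b) gives
$$|\Lambda(u_k,v_k)|\leq Ct\|u_k\|_1\|v_k\|_1/n\leq2Ct\|u\|_1\|v\|_1/n.$$
So the second bound of Lemma~\ref{lem-atoms} gives $\|c\|_\infty\leq Ctm^3/n$. Now (d) yields
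$$n^2|\Psi^\circ(a_g\otimes b_{g'})|\leq C(t^{3/2}m^{5/2}+t^2m^3)/n.$$
Together with (\ref{eq-rem}) and (\ref{eq-max}), this shows that $T_1\leq Cm^3t^2/n$. \hfill$\Box$

\subsection*{Proofs of Theorem \ref{thm-power} and Corollary \ref{cor-dcov}}
\begin{lemma}\label{lem-var}
Let $k_X,k_Y$ be symmetric with values in $[0,1]$, and let $K,L$ be their sample matrices. Put $\psi(x,y)=\mathrm{cov}\{k_X(x,X),k_Y(y,Y)\}$ and $\zeta=E\{\psi(X,Y)^2\}+E\{\psi(X,Y')^2\}$. Then
$$E\,\Phi(K\otimes L)=(1-1/n)^2V(k_X,k_Y),\qquad\mathrm{var}\,\Phi(K\otimes L)\leq C(\zeta/n+1/n^2).$$
\end{lemma}

\noindent Proof: The statistic is $(1-1/n)^2$ times the average, over $i\neq i'$ and $j\neq j'$, of
$$\tfrac14(K_{ij}-K_{ij'}-K_{i'j}+K_{i'j'})(L_{ij}-L_{ij'}-L_{i'j}+L_{i'j'}).$$
Each term is bounded by one and has mean $V(k_X,k_Y)$. Its conditional mean given observations $i$ and $i'$ is
$$\tfrac12\{\psi(x_i,y_i)+\psi(x_{i'},y_{i'})-\psi(x_i,y_{i'})-\psi(x_{i'},y_i)\},$$
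which has second moment at most $2\zeta$. By symmetry of the kernels the same holds for $j,j'$. Hence two terms that share exactly one observation have covariance at most $2\zeta$. Such pairs of terms form a fraction $O(1/n)$ of all pairs, and those sharing more observations form a fraction $O(1/n^2)$. The remaining pairs are independent. \hfill$\Box$

\medskip
To prove the theorem, let $\delta=\alpha\beta/4$ and let $\lambda$ be the bound in Theorem~\ref{thm-null}. Then $\lambda\geq1/n$, and $\lambda$ is at most $(\log N)^5/N$ times a constant that depends on $\alpha,\beta$. If $T>\lambda$, the exact $p$-value is at most $\delta$. With $B$ random pairs of permutations, failure to reject requires $b\geq\lfloor\alpha(B+1)\rfloor\geq\alpha(B+1)/2$. When $T>\lambda$ this has probability at most $2\delta/\alpha=\beta/2$, by Markov's inequality. So it suffices to show that $Pr(T\leq\lambda)\leq\beta/2$.

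Suppose first that $D^*>C_1\lambda$, where $C_1$ is a large constant depending on $\beta$. One of the two expectations in $D^*$ exceeds $C_1\lambda/2$. Since $\Delta\leq1$, the corresponding variable $\Delta^2$ exceeds $C_1\lambda/4$ with probability at least $C_1/(4n)$. The first group of observations supplies $n/2$ independent copies of this variable. So, except with probability $e^{-C_1/8}$, there are centres $x_i,y_{i'}$ and two balls around them whose indicators have covariance at least $(C_1\lambda)^{1/2}/4$ in absolute value.

These balls depend only on the first group. Their sample covariance in the second group is one of the values $D(i,i';r,s)$, and its mean squared error is at most $C/n\leq C\lambda$. By Chebyshev's inequality, $Pr(T_0^2\leq\lambda)\leq\beta/2$ if $C_1$ is large enough.

Suppose now that $D^*\leq C_1\lambda$. Given any $C_2$, we can take $C(\alpha,\beta)$ so large that the hypothesis provides monotone kernels with values in $[0,1]$ and $|V(k_X,k_Y)|\geq C_2\lambda$. Write $k_X(x,\cdot)=\int_0^1I\{k_X(x,\cdot)>u\}\,du$. Each nonempty level set is an increasing union of closed balls around $x$, and similarly for $k_Y$. Hence $|\psi|\leq\Delta$ and $\zeta\leq D^*$.

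By Lemma~\ref{lem-var}, $\Phi(K\otimes L)$ has mean at least $C_2\lambda/4$ in absolute value and variance at most $C(C_1+1)\lambda^2$. The kernels are symmetric and monotone, so $K\otimes L$ is admissible and $T\geq|\Phi(K\otimes L)|$. Chebyshev's inequality completes the proof if $C_2$ is large enough. \hfill$\Box$

\medskip
For the corollary, note that $V$ is bilinear and is unchanged by adding constants to the kernels. So we may assume that the kernels are monotone, with $c_X=c_Y=0$ and $s_X=s_Y=1$. Their $L^2$ norms are then at most $2$. Truncating them at $\pm2\log N$ preserves monotonicity and changes each by at most $2/N$ in $L^2$. By the Cauchy--Schwarz inequality, $|V|$ is at most four times the product of the $L^2$ norms of its arguments. Therefore
$$|V(k_X,k_Y)|\leq(4\log N)^2V^*+32/N,$$
and Theorem~\ref{thm-power} applies. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm-lower}}
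We use two facts about a population of $M$ individuals with independent, identically distributed attributes, fair signs, and conditionally independent marks. First, a sample of size $N$ contains no repeated individual with probability at least $1-N^2/M$. On this event, and averaged over the population, it is distributed as a population of size $N$. Second, since $d_Y(y,y')=(1-yy')/2$,
\begin{equation}\label{eq-pop}
V(d_X,d_Y)=-\frac1{2M^2}\sum_{a,b}d_X(a,b)(s_a-\bar s)(s_b-\bar s)\longrightarrow-\tfrac12E\{d_X(1,2)s_1s_2\}
\end{equation}
in probability as $M\to\infty$, by Chebyshev's inequality. Here $s_a$ are the signs and $\bar s$ is their mean. We take $M$ so large, depending on $N$, that the errors in these two facts are negligible. In the present proof we apply them conditionally on the thresholds. Integrals refer to the uniform distribution on $\Omega^2$.

\medskip\noindent\emph{The size of the signal.} For a live block $Q$ of level $j-1$, let $h_Q$ equal $3^{j-1}\gamma_j\chi(t_Q-z)/N$ on its children of class $z$, and zero outside $Q$. Then $h=\sum_Qh_Q$, each $h_Q$ is constant on the children of $Q$, and $\int h_Q=0$. Two individuals are on opposite sides with probability $1/2$, so the limit in (\ref{eq-pop}) is
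$$-\frac18\int h\,\Big(-\frac12-\frac\phi2+N^{-2}\rho\Big)=\frac1{16}\int\phi h+O(N^{-2}).$$
The sum $\sum_{z<t}\chi(t-z)$ equals one for $t=1$ and zero for $t=0,2$. Each class in a block of level $j-1$ has measure $9^{-(j-1)}/3$. Hence
$$\int\phi h=\frac1{3N}\sum_{j=1}^J\gamma_jf_j,$$
where $f_j$ is the fraction of the $3^{j-1}$ live blocks of level $j-1$ that have threshold $1$. The $f_j$ are independent, with mean $1/3$ and summable variances, and $\sum_j\gamma_j\geq\kappa J^{1/2}$. So with probability tending to one, $V(d_X,d_Y)\geq\kappa J^{1/2}/(200N)$.

\medskip\noindent\emph{The distances detect it.} For a given individual $x$, the covariance of $d_X(x,X)$ and $Y$ converges in mean square, as $M\to\infty$, to a quantity bounded by $\|h\|_\infty\leq N^{-5/6}$. So with probability tending to one, the kernels $d_X/2$ and $d_Y$ have $\zeta\leq1/N$ in Lemma~\ref{lem-var}. For a population with both properties, $\Phi(K\otimes L)$ has standard deviation $O(1/N)$ and mean at least a constant times $(\log N)^{1/2}/N$. Its second moment under permutations is
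$$n^{-4}(n-1)^{-2}\|\tilde K\|_2^2\|\tilde L\|_2^2\leq(n-1)^{-2},$$
where the tilde denotes centring of rows and columns. By Chebyshev's inequality the power of the split-sample dCov test tends to one.

\medskip\noindent\emph{The ranks do not involve $\phi$.} Fix $u$, and let $\rho(u,v)<\rho(u,\tilde v)$. Let $j$ be the first digit at which $v$ and $\tilde v$ differ. The two pairs lie in the same block $Q$ of level $j-1$, in classes $z<\tilde z$. If $Q$ is not live, $\phi$ is constant on $Q$. If $Q$ is live, then either $z<t_Q$ and $\phi(u,v)=1$, or $\tilde z>t_Q$ and $\phi(u,\tilde v)=0$. In all cases $\phi(u,v)\geq\phi(u,\tilde v)$. Equality $\rho(u,v)=\rho(u,\tilde v)$ occurs only for $v=\tilde v$. The same argument applies with $v$ fixed.

Thus every individual ranks its marked partners by increasing $\rho$, and ties all other individuals in last place. The ranks of distances in a sample without repetitions are therefore a fixed function of its sides, types, signs and marks.

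\medskip\noindent\emph{The marks do not reveal $h$.} Let $\mathbb{P}_1$ be the law of the sides, types, signs and marks of $N$ individuals, averaged over the thresholds. Let $\mathbb{P}_0$ be their law when $h=0$. The law $\mathbb{P}_0$ also arises from a population with $h=\phi=0$ in which $Y$ is an independent fair sign. So the rank test rejects with probability at most $\alpha+o(1)$ under $\mathbb{P}_0$.

Condition on the sides, types and signs, which have the same law in both cases. Let $h'$ be an independent copy of $h$. The second moment under $\mathbb{P}_0$ of the conditional likelihood ratio is
$$E\prod\{1+(hh')(u,v)\}\leq E\exp\Big\{\sum(hh')(u,v)\Big\},$$
where the product and the sum run over the sampled pairs on opposite sides. Let $\eta$ be the $\ell_1$ distance of the empirical distribution of sides and types from the uniform distribution. Then $E\eta\leq(2\cdot3^J/N)^{1/2}=O(N^{-5/12})$. The sum in the exponent differs from $(N^2/4)\int hh'$ by at most
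$$2N^2\|h\|_\infty\|h'\|_\infty\,\eta\leq2N^{1/3}\eta.$$
This bound does not involve $h$ or $h'$, and it tends to zero in probability.

Blocks are nested or disjoint, so $\int h_Qh'_{Q'}=0$ unless $Q=Q'$. Let $Q$ be a block of level $j-1$ that is live for both copies. With probability $1/3$ its two thresholds agree. Then $(N^2/4)\int h_Qh'_Q=\gamma_j^2/6$, and three children are live for both copies. Otherwise the contribution is $-\gamma_j^2/12$, and no child is live for both. Therefore $E\exp\{(N^2/4)\int hh'\}=F_1$, where
$$F_{J+1}=1,\qquad F_j=\tfrac13e^{\gamma_j^2/6}F_{j+1}^3+\tfrac23e^{-\gamma_j^2/12}.$$
The terms of first order in $\gamma_j^2$ cancel. So there is an absolute constant $C_3$ such that $F_{j+1}\leq1+w$, with $0\leq w\leq1$, implies $F_j\leq1+w+C_3(\gamma_j^4+w^2)$. Choose $\kappa\leq\epsilon$ with $4C_3\kappa^2\leq1$. Backward induction gives $F_j\leq1+\kappa^2/j$, because
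$$\frac{\kappa^2}{j+1}+\frac{2C_3\kappa^4}{j^2}\leq\frac{\kappa^2}{j}.$$
Hence $F_1\leq1+\kappa^2$, and the total variation distance between $\mathbb{P}_0$ and $\mathbb{P}_1$ is at most $\kappa/2+o(1)$.

The power of the rank test, averaged over thresholds and populations, is thus at most $\alpha+\epsilon/2+o(1)$, uniformly in the test. The conclusions of the first two steps hold with probability tending to one. So for large $N$ some population satisfies them and gives power at most $\alpha+\epsilon$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop-hhg}}
Let $\theta=32\epsilon_N$. Give each individual a side $\xi$ and a sign $s$, independent and uniform in $\{-1,1\}$. Mark each pair on the same side independently with probability $(1+\theta ss')/2$. The distance is $1$ for a marked pair, $3/2$ for an unmarked pair on the same side, and $2$ for a pair on opposite sides. Again $X$ is a uniform individual and $Y$ is its sign. The limit in (\ref{eq-pop}) is $\theta/16=2\epsilon_N$. By the averaging argument above, it suffices to show that the test rejects with probability $\alpha+o(1)$ when applied to a population of size $N$.

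Let $\tilde s$ be either the vector of signs or a uniform permutation of it. Let $\omega_{ik}$ be the indicator of a mark, and put
$$Z=N^{-1/2}\sum_k\xi_k\tilde s_k,\qquad G_i=N^{-1/2}\sum_{k\neq i,\ \xi_k=\xi_i}(2\omega_{ik}-1)\tilde s_k.$$
Each of the four values of $(\xi_k,\tilde s_k)$ occurs $N/4+O_P(N^{1/2})$ times. Given the sides, the signs and the permutation, the marks within sides are independent with means $1/2+o(N^{-1/2})$. By Hoeffding's inequality, with probability tending to one, $\max_i|G_i|\leq\log N$ and all the proportions used below are within $N^{-1/2}\log N$ of their limits.

A table has an empty margin unless $\xi_j=\xi_i$ and $\tilde s_j=\tilde s_i$. For each $i$, a proportion $1/8$ of the indices $j$ are of this kind and unmarked, in the limit. For these the ball around $x_i$ is its whole side, and $S(i,j)=Z^2+o_P(1)$. Another proportion $1/8$ are of this kind and marked. For these the ball contains a proportion $1/4$ of the points, and its indicator at $k\neq i$ is
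$$\tfrac14+\tfrac14\xi_i\xi_k+\tfrac12I(\xi_k=\xi_i)(2\omega_{ik}-1).$$
Hence $S(i,j)=(\xi_iZ+2G_i)^2/3+o_P(1)$. Both errors are uniform in $i$ and $j$.

Under the same conditioning, $G_i$ has mean $o(1)$, variance $1/2+o_P(1)$ and bounded fourth moment. Two different $G_i$ have at most one mark in common, and it contributes a term of size $N^{-1/2}$ to each. So $N^{-1}\sum_iG_i^2\to1/2$ and $N^{-1}\sum_i\xi_iG_i\to0$ in probability. It follows that
$$N^{-2}\sum_{i\neq j}S(i,j)=Z^2/6+1/12+o_P(1),$$
for both the observed and the permuted signs. The observed $Z$ is asymptotically standard normal. By the central limit theorem for the hypergeometric distribution, so is the permuted $Z$ given the data, in probability. The permutation $p$-value is therefore asymptotically uniform. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andersen, R. and Feige, U. (2009). Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.

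Arias-Castro, E. (2017). Some theory for ordinal embedding. \emph{Bernoulli} 23, 1663--1693.

Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.

Bercu, B., Delyon, B. and Rio, E. (2015). \emph{Concentration Inequalities for Sums and Martingales}. Springer.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2018). On matrix estimation under monotonicity constraints. \emph{Bernoulli} 24, 1072--1100.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. \emph{Proc. 63rd FOCS}.

Chen, Y. and Dubey, P. (2024). DiPMInd: distance profile based mutual independence testing for random objects. arXiv:2412.06766.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

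Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Proc. Algorithmic Learning Theory}, 63--77.

Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

Heller, R. and Heller, Y. (2016). Multivariate tests of association based on univariate tests. arXiv:1603.03418.

Heller, R., Heller, Y. and Gorfine, M. (2013). A consistent multivariate test of association based on ranks of distances. \emph{Biometrika} 100, 503--510.

H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

Kim, I. and Schrab, A. (2023). Differentially private permutation tests: applications to kernel methods. arXiv:2310.19043.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

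Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.

Palmer, C. and P\'alv\"olgyi, D. (2021). At most $3.55^n$ stable matchings. arXiv:2011.00915.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020). Ball covariance: a generic measure of dependence in Banach space. \emph{J. Amer. Statist. Assoc.} 115, 307--317.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22, 1268--1272.

R\"acke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. \emph{Proc. 40th STOC}, 255--264.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Shekhar, S., Kim, I. and Ramdas, A. (2023). A permutation-free kernel independence test. \emph{J. Mach. Learn. Res.} 24.

Shen, C., Priebe, C. E. and Vogelstein, J. T. (2020). From distance correlation to multiscale graph correlation. \emph{J. Amer. Statist. Assoc.} 115, 280--291.

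Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

Zhou, H. and M\"uller, H.-G. (2025). Association and independence test for random objects. arXiv:2505.01983.
\par}

\end{document}
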